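# The Price of Anchors: How Much of a Low-rank Submatrix a Few Rows Can Explain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A near-low-rank submatrix is easy to interpret when it is approximated by combinations of a few *anchor* rows of the data. The SampleAndExpand method of Ciaperoni, Gionis and Mannila returns such submatrices and bounds their error, but not their size. We study how much size must be lost. Suppose that a submatrix is within $\epsilon$ of rank $k$ in the max norm, and that $k$ anchor rows must achieve error $\tau\epsilon$. For $k\to\infty$ and $\tau_0\le\tau=o(\sqrt k)$, with $\tau_0>2$ fixed, the fraction of the entries that can be kept in the worst case is
$$\Big((1+o(1))\,(\tau-1)\sqrt{\pi e/(2k)}\Big)^k .$$
If anchor columns are required as well, as in the rank-$k$ algorithm of SampleAndExpand, this fraction is squared. For $\tau<2$ no positive fraction can be guaranteed. In contrast, $\tau=O(\sqrt k\log k)$ suffices to keep 99% of the rows and columns, although keeping all of them can require $\tau=k+1$.

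## 1 Introduction

Many data matrices are far from low rank but contain large submatrices that are close to low rank. A method for finding these submatrices can be judged by two criteria: the approximation error of its output, and the size of its output compared with the optimum.

**Existing guarantees.** Ciaperoni, Gionis and Mannila [4] address the first criterion. Their rank-$k$ algorithm samples $k$ anchor rows and $k$ anchor columns. It marks the entries that both the anchor rows and the anchor columns reproduce within a tolerance $\delta$, and extracts a fully marked submatrix as a biclique. The output has error at most $\delta$, and its approximation is expressed through actual rows or columns of the data.

The second criterion is left open. Anchors are noisy, so even anchors taken from a near-rank-$k$ submatrix may explain only part of it. Better initialization and better anchor selection are proposed in [4] as future work.

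**Our approach.** We ask what the best possible anchors and coefficients can achieve, with no limit on computation. Let $\rho_k(\tau)$ be the worst-case fraction of the optimal size at error $\epsilon$ that $k$ anchor rows can cover at error $\tau\epsilon$. The answer is governed by
$$\theta_k(\tau)=\omega_k\Big(\frac{\tau-1}{2}\Big)^k,$$
where $\omega_k$ is the volume of the Euclidean unit ball in $\mathbb R^k$. Thus $\theta_k(\tau)$ is the volume of a ball of radius $\tau-1$ relative to the cube $[-1,1]^k$.

**Our contributions.** All results concern the max norm and worst-case matrices.

- For every $k$ and $\tau>1$, we construct matrices showing that $\rho_k(\tau)\le\theta_k(\tau)$. When both anchor rows and anchor columns are required, the bound is $\theta_k(\tau)^2$.
- We prove that both bounds are tight up to a factor $(1+o(1))^k$ when $k\to\infty$ and $2<\tau_0\le\tau=o(\sqrt k)$.
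- We show that $\rho_k(\tau)$ is zero for $\tau<2$ and positive for $\tau>2$.
- We show that, after discarding an $\eta$ fraction of the rows and columns, $k$ anchor rows achieve the error factor $O(\sqrt k\log k/\eta)$ and cross approximation achieves $O(k/\eta)$. Without discarding, the optimal factors are of order $k$ and $k^2$.

**Roadmap.** Sections 2 and 3 cover earlier work and tools. Section 4 defines the problem, Section 5 describes the constructions, and Section 6 states the results. Section 7 lists open questions. The proofs are in the appendix.

## 2 Related Work

**Local low-rank approximation.** Doan and Vavasis [8] recover planted near-rank-1 submatrices by convex optimization. The problem we consider, and the anchor-based method for it, come from [4]. Bhaskara and Kumar [2] give bicriteria algorithms for low-rank approximation with outlier columns. In our setting rows and columns may have to be discarded even when there are no outliers.

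**Subset selection in the max norm.** Some $k$ rows approximate a whole matrix within $k+1$ times the best rank-$k$ error [3]. Dan et al. [6] show that this factor is optimal for infinitely many $k$. With $2k$ rows the factor drops to $O(\sqrt k)$, by the sampling projections of Krieg et al. [10]. Woodruff and Yasuda [16] prove that $k^{1/2-o(1)}$ is necessary even with $\mathrm{poly}(k)$ rows. These lower bounds assert that *some* entry is badly approximated. We need a bad entry in *every* submatrix whose density exceeds an exponentially small threshold. To our knowledge, this trade-off between size and error has not been determined before.

**Cross approximation and volume sampling.** A cross approximation from $k$ rows and $k$ columns achieves the factor $(k+1)^2$ [9,13], and Ullrich [15] shows that $k^2-1$ can be necessary. Volume sampling [7] gives good bounds in the Frobenius norm. We use the sampling distribution of [1,5] and, as in [5], select the two sides of a cross one after the other. We apply it to bound all the singular values of the interpolated noise.

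## 3 Preliminaries

**Notation.** For row and column sets $R$ and $C$, the submatrix $\mathbf D_{R,C}$ has *size* $|R||C|$. We abbreviate $\mathbf U_{I,:}$ to $\mathbf U_I$. The max norm $\|\cdot\|_{\max}$ is the largest absolute entry, and the nuclear norm $\|\cdot\|_{\rm nuc}$ is the sum of the singular values $\sigma_1\ge\sigma_2\ge\cdots$. The unit ball of $\mathbb R^k$ is $B$. By Stirling's formula,
$$\theta_k(\tau)^{1/k}\le(\tau-1)\sqrt{\pi e/(2k)}<2.07\,(\tau-1)/\sqrt k ,\tag{1}$$
and the ratio of the first two quantities tends to $1$ as $k\to\infty$.

**Convex geometry.** The polar of $K$ is $K^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in K\}$. "Symmetric" means symmetric about the origin. Facts (F1)–(F4) are classical [14], and (F5) is due to Ranga Rao [12].

- **(F1)** (Brunn–Minkowski.) Every convex body $S$ satisfies $\operatorname{vol}(\frac12(S-S))\ge\operatorname{vol}S$. Among parallel sections of a symmetric convex body, the central one has the largest volume.
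- **(F2)** (Blaschke–Santaló.) Every symmetric convex body $W\subset\mathbb R^k$ satisfies $\operatorname{vol}W\cdot\operatorname{vol}W^\circ\le\omega_k^2$.
- **(F3)** For $\mathbf A\in\mathbb R^{r\times s}$, the volume of $\mathbf A[-1,1]^s$ is $2^r$ times the sum of the absolute values of the $r\times r$ minors of $\mathbf A$.
- **(F4)** Every convex body has a sequence of iterated Steiner symmetrals, about hyperplanes through the origin, that converges to the centered ball of the same volume.
- **(F5)** If probability measures on $\mathbb R^k$ converge weakly to an absolutely continuous measure, the convergence is uniform over measurable convex sets.

## 4 Problem Formulation

Let $\mathrm{OPT}_k(\mathbf D,\epsilon)$ be the largest size of a submatrix of $\mathbf D$ that is within $\epsilon$, in the max norm, of a matrix of rank at most $k$. This is the optimum of the LNR$k$S problem of [4].

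**Searching for an anchored submatrix.** We call $\mathbf D_{R,C}$ *$(s,\delta)$-row-anchored* if there are a set $I$ of at most $s$ rows of $\mathbf D$ and a coefficient matrix $\mathbf A$ with
$$\|\mathbf D_{R,C}-\mathbf A\mathbf D_{I,C}\|_{\max}\le\delta .$$
The anchors need not belong to $R$. *Column-anchored* is defined by transposition. A submatrix with both properties is *doubly anchored*.

**Problem 1 (Price of anchors).** Determine the infimum $\rho_k(\tau)$, over all $\mathbf D$ and $\epsilon>0$, of
$$\frac{\text{largest size of a $(k,\tau\epsilon)$-row-anchored submatrix of }\mathbf D}{\mathrm{OPT}_k(\mathbf D,\epsilon)},$$
and the analogous infimum $\bar\rho_k(\tau)$ for doubly anchored submatrices.

The two quantities satisfy
$$\rho_k(\tau)^2\le\bar\rho_k(\tau)\le\rho_k(\tau).\tag{2}$$
For the first inequality, extract a row-anchored submatrix from an optimal submatrix, and then extract a column-anchored submatrix from the result. Being row-anchored and being within $\epsilon$ of rank $k$ both pass to submatrices.

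**Small tolerances.** The simplest case is $\tau<2$, where no fixed number of anchors is enough.

**Proposition 1.** *Let $0<\tau<2$. For arbitrarily large $n$ there is an $n\times n$ matrix within $1$ of rank one in which, for every $s$, all $(s,\tau)$-row-anchored submatrices have size at most $(2s+2)n^{3/2}$. Hence $\rho_k(\tau)=0$ for every $k$.*

The proof is in Appendix A.

## 5 Constructions

### 5.1 High-level Overview

Scale so that $\epsilon=1$, and write $\mathbf D=\mathbf U\mathbf V^T+\mathbf E$ with $\|\mathbf E\|_{\max}\le1$. Let $u_i\in\mathbb R^k$ be the rows of $\mathbf U$. For $k$ anchors $I$ with $\mathbf U_I$ invertible, put $x_i=\mathbf U_I^{-T}u_i$ and $y_j=\mathbf E_{I,j}$. The coefficients $x_i$ reproduce the low-rank part exactly and leave the residual
$$\mathbf F_{ij}=\mathbf D_{ij}-\langle x_i,\mathbf D_{I,j}\rangle=\mathbf E_{ij}-\langle x_i,y_j\rangle .\tag{3}$$
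The term $\mathbf E_{ij}$ uses one unit of the tolerance, which leaves $\tau-1$ for the inner product. Roughly speaking, the retained rows must then lie in a convex body, and the retained columns in a translate of $\tau-1$ times its polar. Their total size is therefore controlled by a volume product.

### 5.2 Building a Hard Matrix

Take a finite set $\mathcal U\subset B$ of *types*, spread evenly over the ball, and a fine grid $G\subset[-1,1]$ containing $\pm1$. Give each row $i$ a type $u_i\in\mathcal U$ and each column $j$ a type $v_j\in\mathcal U$, using all types equally often. Set
$$\mathbf D_{ij}=M\langle u_i,v_j\rangle+\mathbf E_{ij},\tag{4}$$
where the $\mathbf E_{ij}$ are independent and uniform on $G$. As in the examples of [6,7], a dominant low-rank part constrains the coefficients.

### 5.3 Selecting Good Anchors

For a given near-rank-$k$ matrix, we select the anchors and the submatrix in three steps.

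**Initialization.** We keep rows whose noise has a similar profile near zero, and take provisional anchors of maximum volume.

**Localization.** We keep the rows and columns whose vectors $x_i$ and $y_j$ lie in two randomly placed balls. The inner product in (3) then stays near a constant, which may be large.

**Exchange.** We cancel this constant by exchanging one anchor for a retained row.

## 6 Analysis

### 6.1 Limits on the Size

**Theorem 1.** *Let $s\ge k\ge1$, $\tau>1$ and $\gamma>0$, and put $\Theta=\binom sk\theta_k(\tau)$. For arbitrarily large $n$ there is an $n\times n$ matrix within $1$ of rank $k$ in the max norm such that:*

1. *every $(s,\tau)$-row-anchored or $(s,\tau)$-column-anchored submatrix has size at most $(\Theta+\gamma)n^2$;*
2. *every doubly $(s,\tau)$-anchored submatrix has size at most $(\Theta^2+\gamma)n^2$.*

*In particular, $\rho_k(\tau)\le\theta_k(\tau)$ and $\bar\rho_k(\tau)\le\theta_k(\tau)^2$.*

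**Consequences for SampleAndExpand.** Every biclique of the indicator matrix in [4, Algorithm 4] is doubly $(k,\delta)$-anchored. With $\delta=\tau\epsilon$, the algorithm therefore cannot guarantee more than a fraction $\theta_k(\tau)^2$ of the optimum. This holds for all seeds and any number of repetitions, provided the last step returns a true biclique, as its error guarantee requires. At $\tau=2$ the fraction is below $3\%$ for $k=5$ and below $7\cdot10^{-6}$ for $k=10$.

The hard matrices are large. This is unavoidable for a small fraction, since the anchor rows alone cover a fraction $k/n$.

### 6.2 Matching Size Guarantees

**Theorem 2.** *For every $k$ and $\tau>2$ we have $\rho_k(\tau)>0$. Moreover, fix $\tau_0>2$, and let $k\to\infty$ with $\tau_0\le\tau=o(\sqrt k)$. Then*
$$\rho_k(\tau)=(1+o(1))^k\,\theta_k(\tau)\qquad\text{and}\qquad\bar\rho_k(\tau)=(1+o(1))^k\,\theta_k(\tau)^2 .$$

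In this range, Theorem 2 determines how far anchor-based methods can be improved. Dropping one of the two anchoring requirements replaces the best attainable fraction by its square root, and nothing better is possible with $k$ anchors. An additional $o(k)$ anchors do not change the rate, because $\binom sk=e^{o(k)}$ when $s=k+o(k)$. The guarantee is an existence statement, and we make no claim about running time.

### 6.3 Large Tolerances

A *cross approximation* of $\mathbf X$ is a matrix $\mathbf X_{:,J}\mathbf X_{I,J}^{-1}\mathbf X_{I,:}$ with $|I|=|J|$. The empty cross gives the zero matrix.

**Theorem 3.** *Let $\mathbf X$ be within $\epsilon$ of rank $k$ in the max norm, and let $0<\eta<1$. Each of the following holds on some submatrix that contains at least a $1-\eta$ fraction of the rows and of the columns.*

1. *At most $k$ anchor rows achieve error at most $\big(1+e\sqrt k\,(1+\ln k)/\eta\big)\epsilon$.*
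2. *A cross approximation with $|I|=|J|\le k$ achieves error at most $(1+19k/\eta)\epsilon$.*

By Theorem 1 and (1), $\rho_k(1+\sqrt k/5)<2^{-k}$. The error factor needed to keep half of the optimum thus lies between $\sqrt k/5$ and $O(\sqrt k\log k)$.

With $2k$ anchors the threshold has order exactly $\sqrt k$. Theorem 1 leaves a fraction below $2^{-k}$ at $\tau=1+\sqrt k/17$, while [10] covers the whole submatrix at $\tau=O(\sqrt k)$.

The second part of Theorem 3 gives a size guarantee for an exhaustive variant of SampleAndExpand. Try all crosses of order at most $k$, mark the entries with error at most $(1+19k/\eta)\epsilon$, and take a maximum-edge biclique. The best output has size at least $(1-\eta)^2\,\mathrm{OPT}_k(\mathbf D,\epsilon)$.

## 7 Conclusion

In the worst case, explaining a submatrix through $k$ anchors costs an exponential factor in size until the tolerance reaches order $\sqrt k$ times the noise level. We have found the exact exponential rate for $2<\tau_0\le\tau=o(\sqrt k)$, and shown that the loss is small once $\tau$ is a large multiple of $\sqrt k\log k$.

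We do not know whether this logarithm is needed with exactly $k$ anchors. For cross approximation, the factor needed to keep a constant fraction lies between the orders $\sqrt k$ and $k$. Exact values of $\rho_k(\tau)$ for small $k$ would also be useful.

# Appendix

## Appendix A: A Hard Matrix for Small Tolerances

We prove Proposition 1. Let $\mathbf Z$ be the incidence matrix of a projective plane of order $q$. It has $n=q^2+q+1$ rows and columns, each with $q+1$ ones, and $\mathbf Z\mathbf Z^T=q\,\mathrm{Id}+\mathbf 1\mathbf 1^T$. Choose $M>4/(2-\tau)$ and set $\mathbf D_{ij}=M^j-2\mathbf Z_{ij}$. This matrix is within $1$ of the rank-one matrix with entries $M^j-1$.

Let $\mathbf D_{R,C}$ be $(s,\tau)$-row-anchored. Delete from $C$ the at most $s(q+1)$ columns in which some anchor has a one in $\mathbf Z$. On the remaining columns all anchors equal $M^j$, so the residual of row $i$ is $-2\mathbf Z_{ij}-c_iM^j$ for some scalar $c_i$.

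If any columns remain, the last one, $j^*$, gives $|c_i|M^{j^*}<4$. On the set $C'$ of the other remaining columns we then have $|c_i|M^j<2-\tau$. This forces $\mathbf Z_{R,C'}=0$.

The matrix $\mathbf Z-\frac{q+1}{n}\mathbf 1\mathbf 1^T$ has spectral norm $\sqrt q$. Hence $\frac{q+1}{n}|R||C'|\le\sqrt{q|R||C'|}$, and so $|R||C'|\le n^2/(q+1)\le n^{3/2}$. The columns of $C\setminus C'$ contribute at most $(s(q+1)+1)n\le(2s+1)n^{3/2}$ entries. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

We first extend (F2) to the case of more than $k$ anchors.

**Lemma 1.** *Let $Z\subseteq[-1,1]^s$ be a symmetric convex body, and let the rows of $\mathbf U\in\mathbb R^{s\times k}$ lie in $B$. Then*
$$\operatorname{vol}_k(\mathbf U^TZ^\circ)\cdot\operatorname{vol}_s Z\le\binom sk2^{s-k}\omega_k^2 .$$

*Proof.* We may assume that $\mathbf U$ has rank $k$. The symmetric convex body $W=\{z:\mathbf Uz\in Z\}$ has polar $\mathbf U^TZ^\circ$.

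Order the rows so that the top $k\times k$ block $\mathbf U_0$ has maximum absolute determinant, and let $\mathbf U_1$ be the remaining block. Up to sign, each minor of $\mathbf A=\mathbf U_1\mathbf U_0^{-1}$ is a $k\times k$ minor of $\mathbf U$ divided by $\det\mathbf U_0$. It therefore has absolute value at most $1$.

Let $Z'$ be the preimage of $Z$ under $(z,w)\mapsto\mathbf Uz+(0,w)$. This map has absolute determinant $|\det\mathbf U_0|\le1$, so $\operatorname{vol}Z\le\operatorname{vol}Z'$. The section of $Z'$ at $w=0$ is $W$, and by (F1) no parallel section is larger. The projection of $Z'$ onto $w$ lies in $[-\mathbf A,\mathrm{Id}]\,[-1,1]^s$, which has volume at most $\binom sk2^{s-k}$ by (F3). Thus $\operatorname{vol}Z\le\binom sk2^{s-k}\operatorname{vol}W$, and (F2) completes the proof. ∎

We now prove the theorem. Fix a small $\beta\in(0,1)$.

**Choice of the parameters.** Apply (F5) to a large uniform sample of $B$ and to fine equally spaced grids. We obtain a set $\mathcal U$ of $N\ge k/\beta$ types, any $k$ of them linearly independent, and a grid $G$ of $q$ points containing $\pm1$, such that
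$$\frac{|\mathcal U\cap K|}{N}\le\frac{\operatorname{vol}K}{\omega_k}+\beta,\qquad\frac{|G^s\cap S|}{q^s}\le\frac{\operatorname{vol}S}{2^s}+\beta\tag{5}$$
for all compact convex $K\subset\mathbb R^k$ and $S\subset\mathbb R^s$.

Put $\zeta=\beta/(Nq^s)$, let $n$ be a large multiple of $N$, and define $\mathbf D$ by (4). The constant $M$ is chosen below. With probability tending to $1$, the following properties and their transposes hold.

- **(P1)** For every set $I$ of $s$ rows, every type $v$ and every *pattern* $y\in G^s$, at most $(1+\beta)n/(Nq^s)$ columns of type $v$ have $\mathbf E_{I,j}=y$.
- **(P2)** Given at least $\zeta n$ rows, and at most $q^s$ column sets of size at least $\zeta n$ each, one of these rows of $\mathbf E$ takes both values $+1$ and $-1$ on every one of the sets.

Property (P1) follows from the Chernoff bound and a union bound over $O(n^s)$ events. If (P2) fails, then by pigeonhole some submatrix with at least $\zeta n/(2q^s)$ rows and $\zeta n$ columns avoids $+1$ or avoids $-1$. This has probability at most $2\cdot4^n(1-1/q)^{\Omega(n^2)}$. Fix an $\mathbf E$ with all these properties.

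**Reduction to one inequality.** Consider a submatrix $\mathbf D_{R,C}$. We may assume $|R|,|C|\ge\beta n$, since otherwise its size is at most $\beta n^2$.

Call a type *heavy* if at least $\zeta n$ rows of $R$ have that type. Let $f_R$ be the fraction of the types that are heavy. Let $g_R$ be the maximum, over all types, of the fraction of the rows of that type that lie in $R$. Define $f_C$ and $g_C$ in the same way. Then $|R|/n\le f_Rg_R+\beta$ and $|C|/n\le f_Cg_C+\beta$, so
$$|R||C|/n^2\le(f_Rg_C)(f_Cg_R)+3\beta .$$
We will show that every $(s,\tau)$-row-anchored submatrix satisfies
$$f_Rg_C\le\Theta+4\beta .\tag{6}$$
By symmetry, column-anchored submatrices satisfy $f_Cg_R\le\Theta+4\beta$. Both parts of the theorem follow by taking $\beta$ small.

**The columns define a convex body.** Let $I$ be the anchor set, padded to exactly $s$ rows, and let $\mathbf U_I$ have the types of the anchors as its rows. Let $v$ be a type attaining $g_C$. Call a pattern *frequent* if it occurs in at least $\zeta n$ columns of $C$ of type $v$, and let $S$ be the convex hull of the frequent patterns. By (P1) and (5),
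$$g_C\le(1+\beta)\frac{|G^s\cap S|}{q^s}+\beta\le\frac{\operatorname{vol}S}{2^s}+3\beta .\tag{7}$$
If $\operatorname{vol}S=0$, then (6) holds. Otherwise $Z=\frac12(S-S)\subseteq[-1,1]^s$ is a symmetric convex body, and $\operatorname{vol}Z\ge\operatorname{vol}S$ by (F1).

**The rows lie in an image of its polar.** Let $u$ be a heavy type. For each frequent pattern, consider the columns of $C$ of type $v$ with that pattern. By (P2), some row $i\in R$ of type $u$ has both noise values $\pm1$ on each of these sets. Let $\alpha\in\mathbb R^s$ be its coefficient vector. For all $j\in C$,
$$\big|M\langle u-\mathbf U_I^T\alpha,v_j\rangle+\mathbf E_{ij}-\langle\alpha,\mathbf E_{I,j}\rangle\big|\le\tau .\tag{8}$$
Given frequent patterns $y$ and $y'$, choose two columns of $C$ of type $v$: one with pattern $y$ and $\mathbf E_{ij}=1$, and one with pattern $y'$ and $\mathbf E_{ij}=-1$. Subtracting their residuals cancels the term containing $M$ and gives $2+\langle\alpha,y'-y\rangle\le2\tau$. Hence $\alpha\in(\tau-1)Z^\circ$.

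Only finitely many bodies $Z$ can occur, so $\|\alpha\|_1$ is bounded in terms of $G$, $s$ and $\tau$. The set $C$ contains at least $\beta N\ge k$ types, and these span $\mathbb R^k$. Therefore (8) gives $\|u-\mathbf U_I^T\alpha\|_2\le c/M$, where $c$ depends only on $\mathcal U$, $G$, $s$ and $\tau$.

Thus $u$ is within $c/M$ of the compact convex set $K=(\tau-1)\mathbf U_I^TZ^\circ$. The pair $(u,K)$ ranges over a finite family that does not depend on $M$ or $n$. Choose $M$ so that $c/M$ is smaller than every positive distance from $u$ to $K$ in this family. Then every heavy type lies in $K$, and (5) gives $f_R\le\operatorname{vol}K/\omega_k+\beta$.

Combining this with (7), the bounds $f_R,g_C\le1$, and Lemma 1, we obtain
$$f_Rg_C\le\frac{\operatorname{vol}K}{\omega_k}\cdot\frac{\operatorname{vol}Z}{2^s}+4\beta\le\binom sk\omega_k\Big(\frac{\tau-1}{2}\Big)^k+4\beta .$$
This is (6). ∎

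### B.2 Proof of Theorem 2

We need two volume estimates. The first shows that the ball is the worst shape for the coefficient vectors. Its symmetrization argument goes back to Macbeath [11].

**Lemma 2.** *Let $X\subset\mathbb R^k$ be compact and convex and contain the standard basis vectors. Suppose that any $k$ points of $X$ have determinant at most $1$ in absolute value. Then, for all $t>0$,*
$$\operatorname{vol}(X+[-t,t]^k)\le\omega_k(1+2t\sqrt k)^k .$$

*Proof.* Let $X_A$ be the projection of $X$ onto a set $A$ of $r$ coordinates. Complete any $r$ points of $X$ with the basis vectors outside $A$. This shows that any $r$ points of $X_A$ have absolute determinant at most $1$.

Steiner symmetrization about a hyperplane through the origin preserves this property. In suitable orthonormal coordinates, the points of the symmetral are $(p,\frac{z-z'}2)$ with $(p,z)$ and $(p,z')$ in the original set. By linearity in the last coordinate, a determinant of such points is half the difference of two original determinants. By (F4), either $X_A$ has volume zero or the centered ball of the same volume has the property. That ball has radius at most $1$, so $\operatorname{vol}_rX_A\le\omega_r$.

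Adding a coordinate segment of length $2t$ to a convex set increases its volume by $2t$ times the volume of its projection along the segment. By induction, with $\omega_0=1$,
$$\operatorname{vol}(X+[-t,t]^k)=\sum_{A}(2t)^{k-|A|}\operatorname{vol}_{|A|}X_A\le\sum_{r=0}^k\binom kr(2t)^{k-r}\omega_r .$$
Finally,
$$\frac{\omega_r}{\omega_{r-1}}=\int_{-1}^1(1-z^2)^{(r-1)/2}dz\ge\frac{2}{\sqrt{er}}\ge\frac1{\sqrt k},$$
where we integrate only over $|z|\le1/\sqrt r$. So $\omega_r\le k^{(k-r)/2}\omega_k$, and the binomial theorem gives the claim. ∎

**Lemma 3.** *For $0<d<1$ put $\varphi(d)=d^{-d}\frac{1+d}{1-d}$. For every compact $A\subset\mathbb R^k$ and $t>0$,*
$$\operatorname{vol}(A+dt\sqrt k\,B)\le\varphi(d)^k\operatorname{vol}(A+[-t,t]^k).$$

*Proof.* Let $\xi\in dt\sqrt k\,B$, and round the coordinates of $\xi/t$ toward zero. The resulting $z\in\mathbb Z^k$ satisfies $\|z\|_1\le dk$ and $\xi\in tz+[-t,t]^k$. The number of such $z$ is at most $\sum_{z\in\mathbb Z^k}d^{\|z\|_1-dk}=\varphi(d)^k$. ∎

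By Theorem 1 and (2), it remains to bound $\rho_k(\tau)$ from below. After restricting to an optimal submatrix and scaling, we have an $n\times m$ matrix $\mathbf D=\mathbf L+\mathbf E$ with $\operatorname{rank}\mathbf L\le k$ and $\|\mathbf E\|_{\max}\le1$. Let $H$ be a positive integer such that $h=1/H$ satisfies $3h<\tau-2$.

**Initialization.** Put $p_\ell=(2k)^{\ell-H}$. The *level* of row $i$ is the least $\ell\in\{0,\dots,H\}$ such that at least $p_\ell m$ columns have $|\mathbf E_{ij}|\le\ell h$. It exists because $\ell=H$ qualifies. Let $\ell$ be the most common level and $R_0$ its set of rows, so that $|R_0|\ge n/(H+1)$.

If $|R_0|\le k$, we take all of $R_0$ as anchors and cover a fraction $1/(H+1)$ exactly. Otherwise write $\mathbf L_{R_0,:}=\mathbf U\mathbf V^T$, where $\mathbf U$ has $k$ independent columns. Choose $I\subseteq R_0$ to maximize $|\det\mathbf U_I|$, and define $x_i$, $y_j$ and $\mathbf F$ as in (3).

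By maximality and multilinearity, $X=\operatorname{conv}\{x_i:i\in R_0\}$ satisfies the assumptions of Lemma 2. In particular $\|x_i\|_\infty\le1$, and so $|\mathbf F_{ij}|\le k+1$.

Put $b=\max\{0,(\ell-1)h\}$ and $Y=\{y\in\mathbb R^k:b\le|y_c|\le1\text{ for all }c\}$. If $\ell=0$, every $y_j$ lies in $Y$. If $\ell\ge1$, the anchors have level $\ell$, so at most $kp_{\ell-1}m=p_\ell m/2$ columns have $y_j\notin Y$. Hence the set
$$\Omega=\{(i,j):i\in R_0,\ y_j\in Y,\ |\mathbf E_{ij}|\le b+h\}$$
satisfies
$$|\Omega|\ge\frac{|R_0|\,p_\ell m}{2}\ge\frac{nm}{2(H+1)(2k)^H}.\tag{9}$$

**Localization.** Choose $T$ with $0<T<\sqrt k$ and
$$T\le\frac{\tau-1-b-3h}{1+2/\sqrt k},\tag{10}$$
and put $d=(T/\sqrt k)^{1/4}$. Draw $x$ uniformly from $X+d^2B$ and, independently, $y$ uniformly from $Y+d^2\sqrt k\,B$. The product of the two radii is $T$. Call a pair $(i,j)\in\Omega$ *central* if
$$\|x_i-x\|_2\le d^2,\qquad\|y_j-y\|_2\le d^2\sqrt k,\qquad|\langle x_i-x,y_j-y\rangle|\le2T/\sqrt k .$$

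Given the first two conditions, the two differences are independent and uniform in their balls. Their inner product has second moment at most $T^2/k$, so the third condition holds with conditional probability at least $3/4$.

Apply Lemma 3 to $X$ with $t=d/\sqrt k$ and to $Y$ with $t=d$. Then use Lemma 2 and the bound $\operatorname{vol}(Y+[-d,d]^k)\le(2(1-b)+4d)^k$. Each pair of $\Omega$ is central with probability at least
$$\frac34\cdot\frac{T^k\omega_k^2}{\operatorname{vol}(X+d^2B)\operatorname{vol}(Y+d^2\sqrt kB)}\ \ge\ p^*:=\frac34\,\omega_k\left(\frac{T}{\varphi(d)^2(1+2d)(2(1-b)+4d)}\right)^k .$$
Fix $x$ and $y$ for which at least $p^*|\Omega|$ pairs are central.

Partition the rows $i\in R_0$ with $\|x_i-x\|_2\le d^2$ into classes. The rows with $\|x_i\|_\infty<1/k$ form one special class. The other rows are classified by three attributes:

- an index $c$ at which $|x_{ic}|$ is largest;
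- the interval of length $h/(k(k+1))$ that contains $x_{ic}$, in a fixed partition of $[-1,1]$;
- the interval of length $h$ that contains $\langle x_i,y\rangle$, in a fixed partition of $[-2k,2k]$.

There are at most $17k^4H^2$ classes. Let $R$ be the class with the most central pairs, and let $i_0\in R$ be a row with the most central pairs. Put $C=\{j:(i_0,j)\text{ is central}\}$. Then
$$|R||C|\ge\frac{p^*|\Omega|}{17k^4H^2}.\tag{11}$$

**Exchange.** We show that $\mathbf D_{R,C}$ is $(k,\tau)$-row-anchored. For the special class, (3) gives $|\mathbf F_{ij}|\le2$, so the anchors $I$ suffice.

For any other class, put $\lambda_i=x_{ic}/x_{i_0c}$. Since $|x_{i_0c}|\ge1/k$, we have $|1-\lambda_i|\le h/(k+1)$. The $c$-th coordinate of $x_i-\lambda_ix_{i_0}$ is zero. Therefore $\mathbf F_{i,:}-\lambda_i\mathbf F_{i_0,:}$ is a residual of row $i$ with respect to at most $k$ anchors, namely $I$ with its $c$-th row replaced by $i_0$. For $i\in R$ and $j\in C$,
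$$\begin{aligned}\mathbf F_{ij}-\lambda_i\mathbf F_{i_0j}={}&\mathbf E_{ij}-\mathbf E_{i_0j}-\langle x_i-x,y_j-y\rangle+\langle x_{i_0}-x,y_j-y\rangle\\&-\langle x_i-x_{i_0},y\rangle+(1-\lambda_i)\mathbf F_{i_0j}.\end{aligned}$$
The six terms are bounded in absolute value by $1$, $b+h$, $T$, $2T/\sqrt k$, $h$ and $h$. By (10), these bounds add up to at most $\tau$.

**Choice of the parameters.** For fixed $k$ and $\tau>2$, take any admissible $H$ and $T=\min\{\frac12,\frac13(\tau-2-3h)\}$. Then (9) and (11) give a positive fraction that depends only on $k$ and $\tau$. This proves the first claim.

For the asymptotic claim, take $H=\lceil\sqrt k\rceil$ and equality in (10). These choices are admissible for large $k$. Since $T\le\tau=o(\sqrt k)$, we have $d\to0$ and $\varphi(d)\to1$. Put $w=1-b/(\tau-1)$. Then
$$w\ge\max\Big\{1-b,\ \frac{\tau_0-2}{\tau_0-1}\Big\}.$$
Uniformly in $b$, it follows that $T=(1-o(1))(\tau-1)w$ and $2(1-b)+4d\le(2+o(1))w$. The factor $w$ cancels in $p^*$, which gives $p^*\ge(1-o(1))^k\theta_k(\tau)$.

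All other factors in (9) and (11) are $e^{-o(k)}$. The case $|R_0|\le k$ meets the same bound, because $\theta_k(\tau)\le1$ for large $k$. ∎

### B.3 Proof of Theorem 3

The first lemma is a standard consequence of the factorization form of the nuclear norm.

**Lemma 4.** *If $\mathbf F\in\mathbb R^{n\times m}$ has $\|\mathbf F\|_{\rm nuc}\le\Lambda\sqrt{nm}$, then $|\mathbf F_{ij}|\le\Lambda/\eta$ on a submatrix with at least $(1-\eta)n$ rows and $(1-\eta)m$ columns.*

*Proof.* The SVD gives $\mathbf F_{ij}=\langle a_i,b_j\rangle$ with $\sum_i\|a_i\|_2^2\le\Lambda n$ and $\sum_j\|b_j\|_2^2\le\Lambda m$. Keep the vectors of squared norm at most $\Lambda/\eta$, and apply the Markov and Cauchy–Schwarz inequalities. ∎

Let $\Delta_r(\mathbf F)$ be the sum of the squared $r\times r$ minors of $\mathbf F$. It equals the $r$-th elementary symmetric polynomial of the squared singular values. Hence
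$$\sigma_r(\mathbf F)^{2r}\le\Delta_r(\mathbf F)\le\|\mathbf F\|_F^{2r}/r!\,.\tag{12}$$

**Lemma 5.** *Let $\mathbf U\in\mathbb R^{n\times k}$ have orthonormal columns. Draw a set $I$ of $k$ rows with probability $\det(\mathbf U_I)^2$, and put $\mathbf P=\mathbf U\mathbf U_I^{-1}\mathrm{Id}_{I,:}$. For every fixed $\mathbf F\in\mathbb R^{n\times m}$ and $r\ge1$,*
$$\mathbb E\,\Delta_r(\mathbf P\mathbf F)\le\binom kr\Delta_r(\mathbf F).$$

*Proof.* The matrix $\mathbf G=\mathbf U_I^{-1}\mathbf F_I$ has the same nonzero singular values as $\mathbf P\mathbf F$. Take a set $A$ of $r$ rows and a set $J$ of $r$ columns of $\mathbf G$, and put $\mathbf W=[\mathbf U_{:,A^c},\mathbf F_{:,J}]$. Then $\det\mathbf G_{A,J}=\pm\det\mathbf W_I/\det\mathbf U_I$. By the Cauchy–Binet formula,
$$\mathbb E\det(\mathbf G_{A,J})^2\le\sum_I\det(\mathbf W_I)^2=\det(\mathbf W^T\mathbf W)\le\det(\mathbf F_{:,J}^T\mathbf F_{:,J}).$$
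The last step holds because appending unit vectors cannot increase a Gram determinant. Summing over $A$ and $J$ proves the lemma. ∎

We now prove the theorem. Scale so that $\epsilon=1$, and write the $n\times m$ matrix as $\mathbf X=\mathbf L+\mathbf E$ with $\operatorname{rank}\mathbf L\le k$ and $\|\mathbf E\|_{\max}\le1$. If $n\le k$, both claims hold with zero error. Otherwise choose $\mathbf U$ as in Lemma 5, with column space containing that of $\mathbf L$. Then $\mathbf P\mathbf L=\mathbf L$.

**Bound for anchor rows.** The rows of $\mathbf P\mathbf X$ are combinations of the rows in $I$, and $\mathbf X-\mathbf P\mathbf X=\mathbf E-\mathbf P\mathbf E$. By Lemma 5, (12), Jensen's inequality and $r!\ge(r/e)^r$,
$$\mathbb E\,\sigma_r(\mathbf P\mathbf E)\le\Big(\frac{k^r}{r!^2}\Big)^{1/(2r)}\sqrt{nm}\le\frac{e\sqrt k}{r}\sqrt{nm}.$$
Since $\mathbf P\mathbf E$ has rank at most $k$, summing over $r$ gives
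$$\mathbb E\|\mathbf P\mathbf E\|_{\rm nuc}\le e\sqrt k\,(1+\ln k)\sqrt{nm}.\tag{13}$$
Fix an $I$ that meets this bound and apply Lemma 4.

**Bound for cross approximation.** Given $I$, let $\mathbf V\in\mathbb R^{m\times k'}$ be an orthonormal basis of the row space of $\mathbf X_I$, where $k'\le k$. Draw $J$ with probability $\det(\mathbf V_J)^2$, and put $\mathbf Q=\mathbf V\mathbf V_J^{-1}\mathrm{Id}_{J,:}$. If $k'=0$, put $\mathbf Q=0$.

For any set $I'\subseteq I$ of $k'$ independent rows, $\mathbf X\mathbf Q^T=\mathbf X_{:,J}\mathbf X_{I',J}^{-1}\mathbf X_{I',:}$ is a cross approximation. Its residual vanishes on the rows $I$, so $\mathbf P$ maps the residual to zero. Therefore
$$\mathbf X-\mathbf X\mathbf Q^T=(\mathrm{Id}-\mathbf P)\mathbf X(\mathrm{Id}-\mathbf Q^T)=\mathbf E-(\mathbf P\mathbf E+\mathbf E\mathbf Q^T-\mathbf P\mathbf E\mathbf Q^T).$$

Conditionally on $I$, the bound (13) also holds for $\mathbf E\mathbf Q^T$. Applying Lemma 5 first to $J$ and then to $I$ gives $\mathbb E\,\Delta_r(\mathbf P\mathbf E\mathbf Q^T)\le\binom kr^2\Delta_r(\mathbf E)$. As before, this yields
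$$\mathbb E\,\sigma_r(\mathbf P\mathbf E\mathbf Q^T)\le k(e/r)^{3/2}\sqrt{nm}.$$
The expected nuclear norm of $\mathbf P\mathbf E+\mathbf E\mathbf Q^T-\mathbf P\mathbf E\mathbf Q^T$ is thus at most
$$\Big(2e\sqrt k\,(1+\ln k)+e^{3/2}k\sum_{r\ge1}r^{-3/2}\Big)\sqrt{nm}\le(7k+12k)\sqrt{nm}.$$
Fix $I$ and $J$ that meet this bound and apply Lemma 4. ∎
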